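\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Ac}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Lc}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\mC}{\mathbb C}
\newcommand{\In}{\mathbf{In}}
\newcommand{\Am}{\mathbf{Am}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Imaging with arbitrary apertures:\\ the sharp vicinity condition for $\ell_1$ super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when $\ell_1$-minimization recovers $M$ point sources on an arbitrarily fine grid, knowing only that their vicinities do not overlap. The vicinity of a source is the set of columns of the model matrix whose correlation with it is at least a threshold $\mu$. Moscoso, Novikov, Papanicolaou and Tsogka proposed that $\mu=1/(3M)$ is enough. We show that for general matrices no threshold is enough, and that for Fourier measurements with an arbitrary aperture the correct threshold is of order $1/(MD)$. Here $D$ is the logarithmic volume ratio of two level sets of the point spread function. It stays bounded when the grid of a band-limited system is refined, and it is at most $1+\log K$ for a partial Fourier matrix with $K$ columns. Below this threshold recovery is exact and stable, in any dimension, with no assumption on the smoothness or curvature of the point spread function. Above it recovery can fail, even for a linear array. We also prove that one draw of a nearly linear number of random frequencies, from any distribution, recovers all such scenes simultaneously. The main tool is a self-consistent window that gives every positive definite function a Bernstein-type inequality.
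\end{abstract}

\section{Introduction}

We study the linear system
\begin{equation}\label{system}
\Ac\rho=b,
\end{equation}
where $b$ is the data recorded by an array and $\rho$ is a scene made of $M$ point sources. If the normalized columns of $\Ac$ have inner products smaller than $1/(2M)$, then $\rho$ is the solution of (\ref{system}) with least $\ell_1$ norm \cite{DE}. This criterion says nothing about high resolution imaging, because neighboring points of a fine grid produce almost parallel columns.

Moscoso, Novikov, Papanicolaou and Tsogka \cite{MNPT} conjectured that incoherence is needed only at the sources. They attached to each source its \emph{vicinity}, the set of columns whose correlation with it is at least $\mu=1/(3M)$. Their Proposition~1 asserts that recovery is exact when the vicinities are disjoint and contain no collinear columns. This principle is attractive because a vicinity is a level set of the conventional image of a source. It would allow us to certify super-resolution from the height of the sidelobes alone. The later analysis of the noise collector by the same authors \cite{NC} returns to incoherent matrices.

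The principle is not correct in this generality. Section~\ref{sec:l1} gives $3\times4$ matrices that defeat every threshold $\mu$. Our main result, Theorem~\ref{main}, shows that it is nevertheless true for \emph{every} Fourier imaging system once the threshold is lowered to $c_0/(MD)$. The constant $c_0$ is absolute, and $D$ compares the volumes of two level sets of the point spread function on a logarithmic scale. In particular, for any partial Fourier matrix with $K$ columns and any choice of rows and row weights,
\[
\text{disjoint vicinities at threshold }\ \frac{c_0}{M(1+\log K)}\quad\Longrightarrow\quad\rho\text{ is an $\ell_1$ minimizer}.
\]
The minimizer is unique unless the main lobe contains a nontrivial subgroup of the grid. Theorem~\ref{sharp} shows that the orders $1/(MD)$ and $1/(M\log K)$ cannot be improved.

Earlier results on coherent matrices are of two kinds. Those that use only the size of the correlations locate the sources approximately. Examples are the coherence bands of Fannjiang and Liao \cite{FL} and the interaction coefficient of Borcea and Kocyigit \cite{BK}. Those that give exact recovery follow Cand\`es and Fernandez-Granda \cite{CFG} and interpolate the phases of the sources with a kernel and its derivatives. In their general form \cite{BLPF,PKP} they require curvature of the main lobe and decay of several derivatives. One can also borrow these properties from a smooth pivot kernel whose spectrum is dominated by the given one \cite{DGJ}. Bernstein, Liu, Papadaniil and Fernandez-Granda \cite[Section~2.2]{BLPF} asked to what extent the conditions on derivatives are necessary. Theorem~\ref{main} shows that for translation invariant correlations they can all be dropped.

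Our third result concerns highly incomplete data. The guarantees of \cite{TBSR,PKP} for random sampling off the grid hold for one fixed scene and use a smooth kernel. Theorem~\ref{random} holds for all separated scenes and all phases at once, and for any distribution of frequencies. The number of measurements remains linear in $M$ up to logarithms.

Section~\ref{sec:array} describes the imaging model. Section~\ref{sec:l1} contains the counterexample and the three theorems. In Section~\ref{sec:imaging} we apply them to fine grids, noisy data and random arrays, and Section~\ref{sec:discussion} discusses their limits. Theorems~\ref{main} and~\ref{sharp} are proved in the appendices.

\section{Array imaging with an arbitrary aperture}\label{sec:array}

Suppose the image window is centered at the origin and the receivers lie in its far field. A unit source at $x$ produces, at frequency $\omega$ and in the direction $\hat r$, a known factor times $e^{i\xi\cdot x}$, where $\xi=-\omega\hat r/c$ and $c$ is the wave speed. After we remove the known phases and normalize, the array is described by a probability measure $\nu$ on the wave vectors $\xi$. We call $\nu$ the \emph{aperture}. It may be discrete or continuous, and we assume nothing about its shape.

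To treat grids and the continuum together, we let $x$ range over a second countable locally compact abelian group $G$ with Haar measure $|\cdot|$. The reader may think of $\R^d$, a lattice, a torus, or $\Z/K\Z$. The aperture $\nu$ is any probability measure on the characters of $G$. The column at $x$ is the unit vector $a(x)\in L^2(\nu)$ given by $a(x)(\xi)=\xi(x)$. We write $\|\cdot\|$ and $\langle f,g\rangle=\int\bar fg\,d\nu$ for the norm and inner product of $L^2(\nu)$. Then
\[
\langle a(x),a(y)\rangle=\Phi(y-x),\qquad \Phi(x)=\int\xi(x)\,d\nu(\xi),
\]
and $\Phi$ is the point spread function. By Bochner's theorem it can be any continuous positive definite function with $\Phi(0)=1$.

The image window is a closed set $W\subset G$. An image is a complex measure $\eta$ on $W$, and its data are $\Ac\eta=\int a(x)\,d\eta(x)$. We denote its total variation by $\|\eta\|_1$; on a grid this is the $\ell_1$ norm. The true scene is
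\[
\rho=\sum_{j=1}^M\rho_j\delta_{x_j},\qquad x_j\in W,\quad\rho_j\in\mC\setminus\{0\}.
\]

\begin{remark}
When $G$ is finite and $W=G$, $\Ac$ is a partial Fourier matrix with arbitrary row weights. The model also covers deconvolution with any kernel $f\in L^2(G)$ of norm one, for which $d\nu=|\hat f|^2d\xi$.
\end{remark}

\section{$\ell_1$ minimization under the vicinity condition}\label{sec:l1}

For noiseless data we solve
\begin{equation}\label{bp}
\min\|\eta\|_1\quad\text{subject to}\quad\Ac\eta=\Ac\rho .
\end{equation}
We first show that disjoint vicinities are not enough for a general matrix. Let $e_1,e_2,e_3$ be orthonormal, and take the four columns
\[
a_1=e_1,\qquad a_2=e_2,\qquad a_\pm=e_1\cos t+\frac{e_2\pm e_3}{\sqrt2}\sin t,
\]
with $\rho=(1,1,0,0)$. Fix any $\mu\in(0,1)$. For small $t>0$ the two vicinities are $\{a_1,a_+,a_-\}$ and $\{a_2\}$, no two columns are collinear, and $\rho$ is the only $2$-sparse solution. However,
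\[
a_1+a_2=\Big(1-\frac{\tan t}{\sqrt2}\Big)a_2+\frac{a_++a_-}{2\cos t},
\]
and this representation has norm $2-t/\sqrt2+O(t^2)<2$. Thus \cite[Proposition~1]{MNPT} does not hold as stated. The proof of Lemma~3 there omits the correlations between one source and the vicinities of the others. These are small, but moving mass inside a vicinity can cost even less. Any proof of exact recovery must compare the two effects at all scales.

\subsection{Main results}

\begin{definition}\label{spot}
A \emph{focal spot} is a compact symmetric neighborhood $F$ of $0$ in $G$ such that
\[
|\Phi(x)|<\tfrac12\quad\text{for all }x\in\big((W-W)\cup(F+F+F+F)\big)\setminus F.
\]
Its \emph{core} is $F_0=\{x\in F:|\Phi(x)|\geq0.995\}$, and its \emph{dimension} is
\[
D=1+\log\big(|F|/|F_0|\big).
\]
\end{definition}

If $G$ is compact, or if $\Phi$ vanishes at infinity, we can always take $F=\{|\Phi|\geq1/2\}$. The definition also admits finite arrays in $\R^d$, whose main lobe repeats far outside the window. The dimension is finite because $\Phi$ is continuous. If $G$ has $K$ elements, then $D\leq1+\log K$. We fix a focal spot from now on.

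\begin{definition}
The \emph{vicinity} of $x_j$ at threshold $\mu$ is
\[
S_j(\mu)=\{x\in W+F:\ |\Phi(x-x_j)|\geq\mu\}.
\]
The \emph{interaction coefficient} of the scene is
\[
I=\sup_{x\in W+F}\Big(\sum_j|\Phi(x-x_j)|-\max_j|\Phi(x-x_j)|\Big).
\]
With $V_j=W\cap S_j(1/2)$, the \emph{incoherent remainder} and the \emph{amplitude misfit} of an image $\eta$ are
\[
\In(\rho,\eta)=|\eta|\Big(W\setminus\bigcup_jV_j\Big),\qquad
\Am(\rho,\eta)=\sum_j\big|\,|\eta|(V_j)-|\rho_j|\,\big|.
\]
\end{definition}

The vicinities and the remainder are adapted from \cite{MNPT}, and $I$ is a variant of the coefficient in \cite{BK}. If the sets $S_j(\mu)$ are disjoint, then $I\leq(M-1)\mu$. For $e\in L^2(\nu)$ we put $\|e\|_*=\sup_{x\in W+F}|\langle a(x),e\rangle|$, which is the peak of the migration image of $e$. Throughout, $c_0=10^{-5}$ and $C_0=56000$.

\begin{theorem}\label{main}
There is a function $\varphi$ supported in $F$, depending only on $\nu$ and $F$, with $\|\varphi\|_1\leq1$ and $\|\Ac\varphi\|\geq0.98$, for which the following holds. Suppose that the vicinities at threshold $c_0/(MD)$ are disjoint or, more generally, that
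\begin{equation}\label{hyp}
I\leq c_0/D.
\end{equation}
Let $\eta$ be any image, let $\Ac(\eta-\rho)=e_1+e_2$ be any splitting of its misfit, and set
\begin{equation}\label{Delta}
\Delta=\|\eta\|_1-\|\rho\|_1+2\sqrt M\,\|(\Ac\varphi)\,e_1\|+2M\|e_2\|_* .
\end{equation}
Then
\begin{align}
\In(\rho,\eta)+\Am(\rho,\eta)&\leq100\,\Delta,\label{est1}\\
\|\varphi*(\eta-\rho)\|_1&\leq C_0D\,\Delta.\label{est2}
\end{align}
If $G$ is a closed subgroup of $\R^d$ or $\R^d/\Z^d$, and $F$ lies in the ball of radius $R$ about $0$ (with $R\leq1/8$ on the torus), then also
\begin{equation}\label{est3}
\sum_j\int_{V_j}|x-x_j|^2\,d|\eta|(x)\leq4C_0DR^2\Delta .
\end{equation}
In particular, $\rho$ solves (\ref{bp}). If $F$ contains no subgroup other than $\{0\}$, then $\Delta=0$ forces $\eta=\rho$, and $\rho$ is the only solution.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The product $(\Ac\varphi)e_1$ is pointwise and $|\Ac\varphi|\leq1$, so we may always replace its norm by $\|e_1\|$. The condition on subgroups takes the place of the exclusion of collinear columns. It is automatic in $\R^d$ and on any lattice. The number of sources does not appear in (\ref{hyp}), and their phases and dynamic range are arbitrary.

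Let us explain the idea. Moving mass near one source changes what a test function centered at another source sees. By translation invariance, we can move the test function instead. If that function has been averaged with a window $w$, the change is at most the sidelobe level times the $L^1$ variation of $w$. We therefore want a window whose variation is controlled by the variation of the averaged main lobe $\Phi*w$. We obtain it by making $w$ a \emph{convex function of $\Phi*w$}. Such a window exists by a variational argument, and it loses only a factor of order $D$. The next theorem shows that this loss is unavoidable.

\begin{theorem}\label{sharp}
Let $M$ be a multiple of $5$ and let $L\geq70$ be an integer. On $G=W=\R/\Z$ there are a finitely supported aperture, an interval $F$ that is a focal spot of dimension $D\leq6L$, and a scene with $M$ equally spaced sources of amplitudes $\pm1$, such that the vicinities at threshold $100/(ML)$ are disjoint and $\rho$ does not solve (\ref{bp}). The same holds on a cyclic grid with $K$ points, where $\log K\leq8L$ if $L\geq\log M$.
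\end{theorem}

The construction is in Appendix~\ref{app:sharp}. It shows that $c_0$ cannot be replaced by $600$, however large $M$ and $D$ are. For $L\geq300$ it also shows that the threshold $1/(3M)$ fails for a linear array in the far field.

We now measure only a few frequencies, drawn from a probability measure $\nu_0$ with $\nu\leq\beta\nu_0$. The basic case is $\nu_0=\nu$ and $\beta=1$. Let $\Ac_N$ be the model matrix whose aperture is the empirical measure of $N$ independent samples, so that $\|\Ac_N\eta\|^2=N^{-1}\sum_n|\int\xi_n\,d\eta|^2$. The quantities $F$, $D$, $I$ and $V_j$ still refer to $\nu$.

\begin{theorem}\label{random}
There are absolute constants $C,c>0$ with the following property. Let $s=400C_0^2\beta MD^2$. Suppose that $W+F$ is covered by $K$ translates of a closed set $O$ with
\[
\int\sup_{h\in O}|1-\xi(h)|^2\,d\nu_0(\xi)\leq1/s,
\]
and that $N\geq Cs\log^2(s)\log(eK)$. Then, with probability at least $1-3e^{-cN/s}$, the estimates of Theorem~\ref{main} hold with $\Delta$ replaced by
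\[
2\big(\|\eta\|_1-\|\rho\|_1\big)+8\sqrt{\beta M}\,\|\Ac_N(\eta-\rho)\|,
\]
simultaneously for all images $\eta$ and all scenes $\rho$ that have at most $M$ sources and satisfy (\ref{hyp}). If $F$ contains no nontrivial subgroup, each such scene is the unique $\ell_1$ minimizer for its data $\Ac_N\rho$.
\end{theorem}

\begin{proof}
We use Theorem~1.1 of \cite{BDJR}. It provides absolute constants $\kappa,c_1,c_2>0$ as follows. Let $X_1,\dots,X_N$ be independent copies of a vector $X\in\mC^K$ with coordinates of modulus at most one, let $T\subset\{f:\|f\|_1\leq\sqrt s\}$, and let $0<\delta<\kappa$. If $N\geq c_1\delta^{-2}s\log(eK)\log^2(s/\delta)$, then, with probability at least $1-2e^{-\delta^2N/s}$,
\[
\sup_{f\in T}\Big|\frac1N\sum_n|\langle f,X_n\rangle|^2-\mathbb E|\langle f,X\rangle|^2\Big|\leq c_2\delta\Big(1+\sup_{f\in T}\mathbb E|\langle f,X\rangle|^2\Big).
\]
Let $\Ac_0$ be the model matrix of $\nu_0$, and regard $f\in\mC^K$ as a measure on the $K$ centers of the covering. Take $T=\{\|f\|_1\leq\sqrt s,\ \|\Ac_0f\|=1\}$ and fix $\delta$ with $2c_2\delta\leq3/4$. Then $\|\Ac_Nf\|\geq1/2$ on $T$. By homogeneity,
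\[
\|\Ac_0f\|\leq2\|\Ac_Nf\|+\|f\|_1/\sqrt s\quad\text{for all }f\in\mC^K.
\]
The variables $\sup_{h\in O}|1-\xi_n(h)|^2$ lie in $[0,4]$. By Chernoff's bound their average is at most $2/s$, except with probability $e^{-N/(12s)}$. Given a measure $v$ on $W+F$, move its mass to the centers to obtain $f$. Then $\|f\|_1\leq\|v\|_1$, $\|\Ac_0(v-f)\|\leq\|v\|_1/\sqrt s$ and $\|\Ac_N(v-f)\|\leq\sqrt2\,\|v\|_1/\sqrt s$. Hence
\begin{equation}\label{transfer}
\beta^{-1/2}\|\Ac v\|\leq\|\Ac_0v\|\leq2\|\Ac_Nv\|+5\|v\|_1/\sqrt s .
\end{equation}

Apply Theorem~\ref{main} with $e_2=0$, keeping the upper bound $M$ in (\ref{Delta}), and put $v=\varphi*(\eta-\rho)$. Convolution multiplies the data, so $\Ac v=(\Ac\varphi)e_1$ and $\|\Ac_Nv\|\leq\|\Ac_N(\eta-\rho)\|$. By (\ref{transfer}) and (\ref{est2}),
\[
\Delta\leq\|\eta\|_1-\|\rho\|_1+4\sqrt{\beta M}\,\|\Ac_N(\eta-\rho)\|+10C_0D\sqrt{\beta M/s}\;\Delta .
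\]
The last term equals $\Delta/2$, and we absorb it on the left.
\end{proof}

The convolution with $\varphi$ is essential here. A slight displacement of a source gives a difference $\eta-\rho$ with large $\ell_1$ norm and almost no data, for which (\ref{transfer}) carries no information.

\section{Imaging consequences of Theorems \ref{main} and \ref{random}}\label{sec:imaging}

\subsection*{Noiseless data. Super-resolution on any grid}

Let $G$ be $\R^d$ or any lattice in it. Suppose the wave vectors lie within distance $\Omega$ of a carrier, and let the focal spot be a ball of radius $R\geq1/\Omega$. Then $|\Phi(x)|\geq\cos(0.1)>0.995$ for $|x|\leq0.1/\Omega$. By a packing argument, $(1+20\Omega R)^d$ translates of $F_0$ cover $F$, so
\[
D\leq1+d\log(1+20\Omega R).
\]
This bound does not depend on the grid size. For fixed $d$ and $\Omega R$, the threshold therefore has the order $1/M$ predicted in \cite{MNPT}. An aperture with many scales costs only the logarithm of $\Omega R$.

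\subsection*{Noisy data. Three ways to stabilize the minimization}

Assume (\ref{hyp}) and let $b=\Ac\rho+e$. In each case below, a bound on $\Delta$ gives the error estimates (\ref{est1})--(\ref{est3}).

\begin{enumerate}
\item Let $\eta$ minimize $\|\eta\|_1+2\sqrt M\|\Ac\eta-b\|$, as in the square-root Lasso \cite{BCW}. Comparing with $\rho$ and taking $e_2=0$, we get $\Delta\leq4\sqrt M\|e\|$. The noise is arbitrary and its level need not be known.

\item Let $\Cc$ be a noise collector as in \cite[Proposition~2]{MNPT}. That is, its columns satisfy $\|c_i\|_*\leq1/(3M)$, and every $e$ has a representation by the columns of $[\Ac\,|\,\Cc]$ with $\ell_1$ norm at most $\gamma\|e\|$. Let $(\eta,\zeta)$ be a solution of $\Ac\eta+\Cc\zeta=b$ with least $\ell_1$ norm. Then $\|\eta\|_1+\|\zeta\|_1\leq\|\rho\|_1+\gamma\|e\|$. Taking $e_1=e$ and $e_2=-\Cc\zeta$, we get $\Delta\leq(\gamma+2\sqrt M)\|e\|$. This justifies the noise collector for coherent Fourier matrices.

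\item Suppose $\|e\|_*\leq\lambda$, and let $\eta$ minimize $\|\eta\|_1$ subject to $\|\Ac\eta-b\|_*\leq\lambda$, as in the Dantzig selector \cite{CT}. Taking $e_1=0$, we get $\Delta\leq4M\lambda$. Suppose there are $N$ equally weighted measurements, $W+F$ has $K$ points, and $e$ is complex Gaussian white noise with $\mathbb E\|e\|^2=\delta^2$. Then $\lambda=\delta\sqrt{2\log K/N}$ is admissible with probability at least $1-1/K$. At a fixed signal to noise ratio, the bound on $\Delta$ thus decreases like $N^{-1/2}$.
\end{enumerate}

\subsection*{Incomplete data. One random array for all scenes}

Let $G=W=\R/\Z$, and let $\nu$ give weight $(n+1-|k|)/(n+1)^2$ to each integer $|k|\leq n$, where $n\geq8$. Then $|\Phi(x)|\leq(2n|x|)^{-2}$, and $F=\{|x|\leq1/n\}$ has $D\leq6$. Sources separated by $\Lambda/n$ have
\[
I\leq2\sum_{i\geq1}\frac1{\Lambda^2(2i-1)^2}\leq\frac3{\Lambda^2},
\]
so (\ref{hyp}) holds for an absolute constant $\Lambda$. In Theorem~\ref{random} we may take $\nu_0$ uniform, $\beta=2$, and $K$ of order $n\sqrt s$. Thus $C'M\log^2(2M)\log n$ uniformly drawn Fourier coefficients recover, with high probability, \emph{every} $\Lambda/n$-separated scene with at most $M$ sources. The result of \cite{TBSR} has a much better separation constant, but concerns a fixed scene with random phases.

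For a point spread function that is not smooth, take $\Phi(x)=\exp(-|x|^\alpha)$ on $\R^d$, with $0<\alpha<2$. It has no second derivative at $0$, and its frequencies have infinite variance. Still $D\leq1+5d/\alpha$, and (\ref{hyp}) holds when the separation exceeds $2(\log(MD/c_0))^{1/\alpha}$. For the ball $O$ of radius $r$, the integral in Theorem~\ref{random} is at most $C_\alpha dr^\alpha$. Hence $C'_\alpha Md^3\log^3(2MdR_W)$ random frequencies recover all such scenes in a window of radius $R_W\geq1$.

\section{Discussion}\label{sec:discussion}

For Fourier imaging, the level sets of the conventional image are enough to guarantee exact and stable recovery by $\ell_1$-minimization. The vicinities must be taken at a threshold of order $1/(MD)$, and this order is optimal over all apertures.

The result has two limits. First, we have not optimized the constants, and $c_0$ is far too small for practical array design. Second, the proof uses translation invariance, so it does not cover the near field matrices simulated in \cite{MNPT} or general inhomogeneous media. The example in Section~\ref{sec:l1} shows that some structure is necessary. We do not know whether the wave equation alone supplies enough of it.

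\appendix

\section{Proof of Theorem~\ref{main}}\label{app:main}

We treat the phase of a source as one more coordinate. Let $\T=\R/2\pi\Z$, with Haar measure of mass one, and let $\Gamma=G\times\T$. For $g=(x,\theta)$ we put
\[
x(g)=x,\qquad a(g)=e^{i\theta}a(x),\qquad k(g)=\Re\big(e^{i\theta}\Phi(x)\big).
\]
Then $a(g+h)=a(g)a(h)$ pointwise, and $\Re\langle a(g),a(h)\rangle=k(g-h)$. Thus $\arccos k(g-h)$ is the angle between two unit vectors of a real Hilbert space. The triangle inequality for angles shows that, when $k(h)\geq0.92$,
\begin{equation}\label{angles}
k(g)\geq\tfrac12\ \Rightarrow\ k(g+h)\geq0.12,\qquad
k(g)<\tfrac12\ \Rightarrow\ k(g+h)\leq0.8 .
\end{equation}
For $w\in L^1(\Gamma)$ we write $\hat w=\int a(y)w(y)\,dy$. For a finite positive measure $\sigma$ on $\Gamma$ we define
\[
\Lc_\sigma f(y)=\int\big(f(y+h)-f(y)\big)\,d\sigma(h).
\]
Finally, $t_\pm=\max(\pm t,0)$. The first lemma constructs the window.

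\begin{lemma}\label{window}
There are bounded probability densities $w$ and $w_*$ on $\Gamma$ with the following properties, where $Y$ is the support of the measure $w\,dy$ and $U(g)=\int k(g-y)w(y)\,dy$.
\begin{enumerate}
\item[(i)] $0\in Y$, $Y-Y\subset F\times\T$, $k\geq0.92$ on $Y-Y$, and $\|\hat w\|\geq0.98$. Both densities vanish outside $Y$.
\item[(ii)] For every finite positive measure $\sigma$ on $F\times\T$,
\begin{equation}\label{bernstein}
\|\Lc_\sigma w\|_1\leq2800\,D\int(\Lc_\sigma U)_-\,w_*\,dy .
\end{equation}
\end{enumerate}
\end{lemma}

The variational problem below is of a type familiar from \cite{Lions}. The convexity step is the one behind the inequalities of Kato and of C\'ordoba and C\'ordoba \cite{CC}.

\begin{proof}
Let $Y_0=\{(x,\theta):x\in F_0,\ |\theta+\arg\Phi(x)|\leq0.1\}$. Then $|Y_0|\geq|F_0|/32$, and $k\geq0.99$ on $Y_0$. Set
\[
X=(F+F)\times\T,\qquad q=5D,\qquad p=1+1/q,\qquad\lambda=|Y_0|^{1/(q+1)}/100 .
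\]
We maximize
\[
E(w)=\|\hat w\|-\lambda\|w\|_p
\]
over the probability densities in $L^p(X)$, extended by zero to $\Gamma$. Since $\|\hat w\|\leq1$, a maximizing sequence is bounded in $L^p$. The set of densities is weakly closed, and the norm is weakly lower semicontinuous. The map $w\mapsto\hat w$ is compact because $a(X)$ is compact. Hence a maximizer $w$ exists. Let $\tau=E(w)$. Testing with the uniform density on $Y_0$ gives $\tau\geq0.99-0.01$. Therefore
\begin{equation}\label{apriori}
\|\hat w\|\geq\tau\geq0.98,\qquad\|w\|_p\leq0.02/\lambda=2|Y_0|^{-1/(q+1)}.
\end{equation}

Put $u=U/\|\hat w\|$. The gradient of $E$ at $w$ is $u-\lambda(w/\|w\|_p)^{1/q}$, and its integral against $w$ is $\tau$. By maximality, its integral against any other admissible density is at most $\tau$. So the gradient is at most $\tau$ almost everywhere on $X$, with equality where $w>0$. This means that
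\begin{equation}\label{EL}
w=H(u)\ \text{ a.e. on }X,\qquad H(t)=\|w\|_p\Big(\frac{(t-\tau)_+}{\lambda}\Big)^q .
\end{equation}
In particular, $w$ is bounded and $u\geq0.98$ on $Y$. Now $u(y)$ is the cosine of the angle between $a(y)$ and $\hat w$. It follows that $k\geq2(0.98)^2-1>0.92$ on $Y-Y$. Since $Y-Y\subset X-X$, Definition~\ref{spot} gives $Y-Y\subset F\times\T$.

Translate $w$ so that $0\in Y$. The translate is supported in $F\times\T\subset X$ and has the same value of $E$. It is therefore a maximizer too, and satisfies (\ref{apriori}) and (\ref{EL}). We keep this translate, for which $Y+(F\times\T)\subset X$, and choose a representative that vanishes outside $Y$.

Fix $h\in F\times\T$. By (\ref{EL}) and the convexity of $H$,
\[
w(y+h)-w(y)\geq H'(u(y))\big(u(y+h)-u(y)\big)\quad\text{for a.e. }y\in Y.
\]
Outside $Y$ the left side is nonnegative. Integrating in $h$, we obtain $\Lc_\sigma w\geq\mathbf 1_YH'(u)\,\Lc_\sigma u$ almost everywhere. Set $Z=\int_YH'(u)$ and $w_*=\mathbf 1_YH'(u)/Z$. Because $\Lc_\sigma w$ has integral zero,
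\[
\|\Lc_\sigma w\|_1=2\int(\Lc_\sigma w)_-\leq\frac{2Z}{0.98}\int(\Lc_\sigma U)_-\,w_* .
\]
It remains to estimate $Z$. H\"older's inequality gives $\int w^{1-1/q}\leq|Y|^{1/q}\leq|F|^{1/q}$. Together with (\ref{apriori}), this yields
\[
Z=\frac q\lambda\,\|w\|_p^{1/q}\int w^{1-1/q}
\leq100q\Big(\frac{2|F|}{|Y_0|}\Big)^{1/q}
\leq500D\big(64e^{D-1}\big)^{1/(5D)}\leq500eD .
\]
Since $1000e/0.98<2800$, we have proved (\ref{bernstein}).
\end{proof}

Let $g_j=(x_j,\arg\rho_j)$ and $N_j=\{g\in W\times\T:k(g-g_j)\geq1/2\}$. Then $N_j\subset V_j\times\T$, and the sets $V_j$ are disjoint because $I<1/2$. By Definition~\ref{spot}, $V_j\subset x_j+F$.

\begin{lemma}\label{interaction}
Assume (\ref{hyp}), and let $g\in W\times\T$ and $y,y'\in Y$.
\begin{enumerate}
\item[(i)] If $g\in N_j$, then $\sum_{i\neq j}|k(g-g_i+y'-y)|\leq I$.
\item[(ii)] If $g$ lies in no $N_j$, then $\sum_ik(g-g_i+y'-y)_+\leq0.8+I$.
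\end{enumerate}
\end{lemma}

\begin{proof}
The point $x=x(g+y'-y)$ lies in $W+F$, and the $i$th term is at most $|\Phi(x-x_i)|$. Apart from the largest, these numbers add up to at most $I$. In case (i), (\ref{angles}) gives $|\Phi(x-x_j)|\geq0.12>I$, so the largest has index $j$. In case (ii), (\ref{angles}) bounds every single term by $0.8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Define $\varphi(x)=\int_\T e^{i\theta}w(-x,-\theta)\,d\theta$. It is supported in $F$, $\|\varphi\|_1\leq1$, and $\Ac\varphi=\overline{\hat w}$.

\emph{Step 1: splitting the image.} Write $d\eta=e^{i\theta(x)}d|\eta|$, and let $\tilde\eta$ be the image of $|\eta|$ under $x\mapsto(x,\theta(x))$. Let $\sigma_j$ be the restriction of $\tilde\eta$ to $N_j$, translated by $-g_j$. It is a positive measure on $F\times\T$, and we write $\Lc_j=\Lc_{\sigma_j}$. Let $\sigma_0$ be the part of $\tilde\eta$ outside all the $N_j$, and let $m_0$ be its mass. For $j\geq1$ put
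\[
m_j=\tilde\eta(N_j)-|\rho_j|,\qquad o_j=\int(\Lc_jU)_-\,w_* .
\]
Sums over $j$ run from $1$ to $M$. We have $m_0+\sum_jm_j=\|\eta\|_1-\|\rho\|_1$. For every bounded Borel function $f$,
\begin{equation}\label{split}
\int f\,d\tilde\eta-\sum_j|\rho_j|f(g_j)=\sum_j\big(m_jf(g_j)+\Lc_jf(g_j)\big)+\int f\,d\sigma_0 .
\end{equation}
We will prove that
\begin{equation}\label{master}
0.01\sum_j|m_j|+0.05\sum_jo_j+0.06\,m_0\leq\Delta .
\end{equation}

\emph{Step 2: a test function adapted to $\eta$.} Set
\[
w_j=w+\tfrac1{10}\,w_*\mathbf 1_{\{\Lc_jU<0\}},\qquad B_j(g)=\int U(g-g_j+y')\,w_j(y')\,dy'.
\]
All the $w_j$ are bounded by the same function $w+w_*/10$, whose integral is $1.1$. This allows us to apply Lemma~\ref{interaction} under the integral sign. It gives $\sum_{i\neq j}|B_i(g_j)|\leq1.1I$. Also $0.96\leq B_j(g_j)\leq1.1$, because $\int Uw=\|\hat w\|^2$ and $0\leq U\leq1$ on $Y$. By diagonal dominance, there are real numbers $\alpha_i$ such that $Q=\sum_i\alpha_iB_i$ satisfies
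\begin{equation}\label{interp}
Q(g_j)=1-0.01\operatorname{sign}(m_j),\qquad j=1,\dots,M.
\end{equation}
They obey
\[
\max_j|\alpha_j|\leq\frac{1.01}{0.96-1.1I}\leq1.06,\qquad\alpha_j\geq\frac{0.99-1.06\cdot1.1I}{1.1}\geq0.89 .
\]
If $g\in W\times\T$ lies in no $N_j$, Lemma~\ref{interaction}(ii) gives
\begin{equation}\label{far}
Q(g)\leq1.06\cdot1.1\,(0.8+I)\leq0.94 .
\end{equation}

\emph{Step 3: moving mass near a source.} For every $h$ we have
\[
\int U(y+h)w(y)\,dy=\Re\langle\hat w,a(h)\hat w\rangle\leq\|\hat w\|^2=\int Uw .
\]
Hence $\int(\Lc_jU)\,w\leq0$, and the choice of $w_j$ gives
\[
\Lc_jB_j(g_j)=\int(\Lc_jU)\,w_j\leq-o_j/10 .
\]
For $i\neq j$, a change of variables moves $\Lc_j$ onto the window:
\[
\Lc_jB_i(g_j)=\iint k(g_j-g_i+y'-y)\,\Lc_jw(y)\,w_i(y')\,dy\,dy'.
\]
If $\Lc_jw(y)\neq0$, then $y+h\in Y$ for some $h$ with $g_j+h\in N_j$, possibly $h=0$. The argument of $k$ equals $(g_j+h)-g_i+y'-(y+h)$, so Lemma~\ref{interaction}(i) applies. Using (\ref{bernstein}) and (\ref{hyp}), we find
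\[
\sum_{i\neq j}\alpha_i|\Lc_jB_i(g_j)|\leq1.06\cdot1.1\,I\,\|\Lc_jw\|_1\leq1.17\cdot2800\,c_0\,o_j\leq0.033\,o_j .
\]
Therefore
\begin{equation}\label{near}
\Lc_jQ(g_j)\leq(-0.089+0.033)\,o_j\leq-0.05\,o_j .
\end{equation}

\emph{Step 4: the data.} We can write $Q(g)=\Re\langle\hat wz,a(g)\rangle$, where
\[
z=\sum_j\alpha_j\int a(g_j-y')\,w_j(y')\,dy'.
\]
Expanding the square and using Lemma~\ref{interaction}(i), we get $\|z\|^2\leq1.17^2M(1+I)\leq4M$. Moreover, $\hat wz$ is a superposition of the vectors $a(g_j-y'+y)$, whose positions lie in $W+F$, with total weight at most $1.17M$. For $f=Q$, the left side of (\ref{split}) is therefore
\[
\Re\langle\hat wz,e_1+e_2\rangle\geq-2\sqrt M\,\|(\Ac\varphi)e_1\|-2M\|e_2\|_* .
\]
By (\ref{interp}), (\ref{far}) and (\ref{near}), the right side is at most
\[
\|\eta\|_1-\|\rho\|_1-0.01\sum_j|m_j|-0.05\sum_jo_j-0.06\,m_0 .
\]
This proves (\ref{master}).

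\emph{Step 5: the error estimates.} Since $|\eta|(V_j)-|\rho_j|=m_j+\sigma_0(V_j\times\T)$, we have $\In+\Am\leq\sum_j|m_j|+m_0$. This gives (\ref{est1}).

Next apply (\ref{split}) to $f=w(\cdot-g)$. The left side is a function of $g=(x,\theta)$ whose integral against $e^{i\theta}d\theta$ is $\varphi*(\eta-\rho)(x)$. Taking $L^1$ norms in $g$, we obtain
\[
\|\varphi*(\eta-\rho)\|_1\leq\sum_j\big(|m_j|+\|\Lc_jw\|_1\big)+m_0 .
\]
Now (\ref{bernstein}) and (\ref{master}) give (\ref{est2}).

For (\ref{est3}), let $\bar x=\int x(y)w(y)\,dy$. On the torus we lift $F+F$ to $\R^d$, which is possible because $R\leq1/8$. Expanding the square gives
\[
\int|x(h)|^2\,d\sigma_j(h)=\int|x(y)-\bar x|^2\,\Lc_jw(y)\,dy\leq4R^2\|\Lc_jw\|_1 .
\]
Here we used that $x(Y)$ has diameter at most $R$, so $|x(y)-\bar x|\leq2R$ wherever $\Lc_jw(y)\neq0$. The measure $\sigma_0$ adds at most $R^2m_0$ to the left side of (\ref{est3}). Again (\ref{bernstein}) and (\ref{master}) finish the estimate.

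\emph{Step 6: exact recovery.} If $\Ac\eta=\Ac\rho$, take $e_1=e_2=0$. Then (\ref{master}) gives $\|\eta\|_1\geq\|\rho\|_1$, so $\rho$ solves (\ref{bp}).

Finally, suppose $\Delta=0$. Then $m_0$, $m_j$ and $o_j$ all vanish, and $\Lc_jw=0$ by (\ref{bernstein}). Hence
\[
\int\|w(\cdot+h)-w\|_2^2\,d\sigma_j(h)=-2\int w\,\Lc_jw=0 .
\]
For $\sigma_j$-almost every $h$ we thus have $Y+h=Y$. Since $0\in Y$, all integer multiples of $h$ lie in $Y\subset F\times\T$. If $F$ contains no nontrivial subgroup, then $h=(0,\theta)$. In that case $\cos n\theta=k(nh)\geq0.92$ for all $n$, which forces $\theta=0$. So $\sigma_j=|\rho_j|\delta_0$ for every $j$, and $\eta=\rho$.
\end{proof}

\section{Proof of Theorem~\ref{sharp}}\label{app:sharp}

The aperture will consist of $L$ widely separated bands. On each band the columns of the sources are linearly dependent, but the resulting sidelobes cancel between consecutive bands. We write $\mathrm e(x)=e^{2\pi ix}$, and $|x|$ is the distance from $x$ to $\Z$.

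\emph{The aperture.} Let $M=5m$. For $1\leq l\leq L$, set $T_l=256^lML$ and $n_l=MT_l$, and let $k_l\in\{0,\dots,4\}$ be the residue of $l$ modulo $5$. Choose $l$ uniformly. Then choose $t\in\{T_l,\dots,2T_l-1\}$ and $r\in\{0,\dots,M-1\}$ uniformly and independently. If $m$ divides $r$, replace $r$ by $mk_l$. The aperture $\nu$ is the law of the frequency $n=Mt+r$, which lies in $[n_l,2n_l)$. The grid is $K^{-1}\Z/\Z$ with $K=4n_L$. If $L\geq\log M$, then $\log K\leq8L$. The scene is
\[
\rho=\sum_{j=0}^{M-1}s_j\delta_{j/M},\qquad s_j=-1\ \text{ if }5\mid j,\qquad s_j=1\ \text{ otherwise}.
\]

\emph{The vicinities.} We have $\Phi(x)=L^{-1}\sum_l\kappa_l(Mx)\big(d(x)+\epsilon_l(x)\big)$, where
\begin{gather*}
\kappa_l(y)=\frac1{T_l}\sum_{t=T_l}^{2T_l-1}\mathrm e(ty),\qquad
d(x)=\frac1M\sum_{r=0}^{M-1}\mathrm e(rx),\\
\epsilon_l(x)=\frac1M\Big(5\,\mathrm e(mk_lx)-\sum_{k=0}^4\mathrm e(mkx)\Big).
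\end{gather*}
Five consecutive $\epsilon_l$ add up to zero, and $i\leq4$ consecutive ones have a sum of modulus at most $2i(5-i)/M$. So every sum of consecutive $\epsilon_l$ is bounded by $12/M$.

Let $\iota_l=1$ if $T_l|y|\leq1/4$, and $\iota_l=0$ otherwise. We have $|\kappa_l(y)-1|\leq4\pi T_l|y|$ and $|\kappa_l(y)|\leq1/(2T_l|y|)$. Summing two geometric series gives $\sum_l|\kappa_l(y)-\iota_l|\leq6$. The indices with $\iota_l=1$ are consecutive, so $|\sum_l\kappa_l\epsilon_l|\leq7\cdot12/M$. Since also $|d(x)|\leq\pi|Mx|/(2M|x|)$, we conclude that
\[
|\Phi(x)|\leq\frac1{n_1|x|}+\frac{84}{ML}.
\]
For $|x|\geq1/(2M)$ this is less than $100/(ML)$, so the vicinities at that threshold are disjoint. The same bound shows that $F=\{|x|\leq4/n_1\}$ is a focal spot. Its core contains $\{|x|\leq1/(200n_L)\}$. Thus $|F|/|F_0|\leq800\cdot256^{L-1}$, and $D\leq6L$. On the grid, $F$ has $1+32\cdot256^{L-1}$ points, so the same bound on $D$ holds.

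\emph{A null vector.} For $k=0,\dots,4$ we define weights $c_k(j)\in[1,5]$ of period $5$ in $j$. Let $c_0(j)=4$ if $5\mid j$. For $k\neq0$, let $c_k(j)=2+\sqrt5$ if $kj\equiv\pm1\pmod5$. All other weights equal $1$. From $2\cos(2\pi/5)=(\sqrt5-1)/2$ and $2\cos(4\pi/5)=-(\sqrt5+1)/2$ we get
\begin{equation}\label{five}
\sum_{j=0}^4s_j\,c_k(j)\,\mathrm e(kj/5)=0,\qquad k=0,\dots,4.
\end{equation}
For integers $n\geq0$ define
\[
\psi_j(n)=\min_{1\leq l\leq L}\ c_{k_l}(j)\Big(\sqrt{n_l}+\frac{\min(n,2n_L)}{\sqrt{n_l}}\Big).
\]
On the band $n_l\leq n<2n_l$ the $l$th term is at most $15\sqrt{n_l}$, while all the others are at least $16\sqrt{n_l}$. So on that band $\psi_j(n)$ equals $c_{k_l}(j)$ times a factor independent of $j$.

The sequence $\psi_j$ is positive, nondecreasing, concave, and constant from $2n_L$ on. Hence
\[
\psi_j(n)=\psi_j(0)+\sum_{i=1}^{2n_L}\beta_{j,i}\min(n/i,1),\qquad\beta_{j,i}\geq0 .
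\]
Let $P_i$ be the Fej\'er kernel of order $i$, sampled on the grid and divided by $K$. It is a probability measure, and $\int\mathrm e(nx)\,dP_i=(1-n/i)_+$ for $0\leq n\leq2n_L$. There is no aliasing because $K=4n_L$. Set
\[
v=\sum_{j=0}^{M-1}s_j\,\delta_{j/M}*\Big(\psi_j(0)\delta_0+\sum_i\beta_{j,i}(\delta_0-P_i)\Big).
\]
At a frequency $n$ of the aperture, $\Ac v(n)=\sum_js_j\psi_j(n)\,\mathrm e(nj/M)$. The coefficients have period $5$ in $j$, so the sum vanishes unless $m\mid n$. If $m\mid n$ and $n$ lies in band $l$, then $n\equiv mk_l\pmod M$, and the sum vanishes by (\ref{five}). Thus $\Ac v=0$.

For small $t>0$, the triangle inequality gives
\[
\|\rho-tv\|_1\leq\sum_j\Big(1-t\psi_j(0)-t\sum_i\beta_{j,i}\Big)+t\sum_{j,i}\beta_{j,i}=M-t\sum_j\psi_j(0)<\|\rho\|_1 .
\]
The measure $\rho-tv$ lives on the grid and has the same data as $\rho$. So $\rho$ does not solve (\ref{bp}), either on the grid or on the circle. \qed

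\begin{thebibliography}{99}

\bibitem{BCW} A. Belloni, V. Chernozhukov and L. Wang, Square-root lasso: pivotal recovery of sparse signals via conic programming, \emph{Biometrika} 98 (2011).

\bibitem{BLPF} B. Bernstein, S. Liu, C. Papadaniil and C. Fernandez-Granda, Sparse recovery beyond compressed sensing: separable nonlinear inverse problems, arXiv:1905.04627.

\bibitem{BK} L. Borcea and I. Kocyigit, Resolution analysis of imaging with $\ell_1$ optimization, \emph{SIAM J. Imaging Sci.} 8 (2015).

\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, \emph{Appl. Comput. Harmon. Anal.} 53 (2021), arXiv:2005.06994.

\bibitem{CFG} E. J. Cand\`es and C. Fernandez-Granda, Towards a mathematical theory of super-resolution, \emph{Comm. Pure Appl. Math.} 67 (2014).

\bibitem{CT} E. J. Cand\`es and T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, \emph{Ann. Statist.} 35 (2007).

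\bibitem{CC} A. C\'ordoba and D. C\'ordoba, A pointwise estimate for fractionary derivatives with applications to partial differential equations, \emph{Proc. Natl. Acad. Sci. USA} 100 (2003).

\bibitem{DGJ} Y. De Castro, R. Gribonval and N. Jouvin, Effective regions and kernels in continuous sparse regularisation, with application to sketched mixtures, preprint (2025).

\bibitem{DE} D. L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization, \emph{Proc. Natl. Acad. Sci. USA} 100 (2003).

\bibitem{FL} A. Fannjiang and W. Liao, Coherence pattern-guided compressive sensing with unresolved grids, \emph{SIAM J. Imaging Sci.} 5 (2012).

\bibitem{Lions} P.-L. Lions, The concentration-compactness principle in the calculus of variations. The locally compact case, part 1, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 1 (1984).

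\bibitem{MNPT} M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka, Imaging with highly incomplete and corrupted data, arXiv:1908.01479. Our comments refer to the version of August 2019.

\bibitem{NC} M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka, The Noise Collector for sparse recovery in high dimensions, arXiv:1908.04412.

\bibitem{PKP} C. Poon, N. Keriven and G. Peyr\'e, The geometry of off-the-grid compressed sensing, \emph{Found. Comput. Math.} 23 (2023).

\bibitem{TBSR} G. Tang, B. N. Bhaskar, P. Shah and B. Recht, Compressed sensing off the grid, \emph{IEEE Trans. Inform. Theory} 59 (2013).

\end{thebibliography}

\end{document}
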